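# No Borel dual closes the duality gap in infinite linear and semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every finite semidefinite program with finite value has a strong dual that can be written down from its data. We show that this fails when there are countably many variables and constraints. By a dual we mean any minimization problem over a standard Borel space that depends on the data in a Borel way and satisfies weak duality. Each such dual is dominated by a countable level of one transfinite hierarchy, and each has a gap on some linear program.

The obstruction persists in three classes of programs with finitely many rational data: linear programs with constant coefficients on the lattice quadrant, generalized moment problems on $\mathbb R^4$, and noncommutative polynomial optimization with unbounded operators. In each class, feasibility is $\Sigma^1_1$-complete, and the finite optimal values are exactly the reals with a $\Sigma^1_1$ left cut. Each class contains an instance that needs exactly $\omega_1^{\rm CK}$ levels of the hierarchy.

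For linear programs over the unit ball of a separable Banach space, a Borel dual without a gap exists if and only if the space is reflexive. None exists for scalar continuous linear programs with a continuous coefficient and integrable controls.

**Key words.** semidefinite programming, infinite linear programming, strong duality, moment problem, analytic set

**AMS subject classifications.** 90C22, 90C46, 90C48, 03E15, 03D35

## 1. Introduction

### 1.1. Infinite semidefinite programs

We consider the semidefinite program (SDP)

$$
\text{(P)}\qquad p^*=\sup\{\,c^tx:\ A_ix\preceq b_i\ \ (i\in\mathbb N),\ \ x=(x_1,x_2,\dots)\,\}.
$$

Here $\mathbb N=\{0,1,\dots\}$, and each $b_i$ is a real symmetric matrix of finite order. The objective and each linear map $A_i$ involve only finitely many of the real variables $x_j$. No growth condition is imposed on $x$. If all blocks have order one, then (P) is a linear program (LP). The untruncated moment relaxations of commutative and noncommutative polynomial optimization have the form (P).

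A dual is *strong* if its optimal value equals $p^*$ and is attained.

### 1.2. Background

#### 1.2.1. Finite programs

The Lagrangian dual of a finite SDP can have a gap. Ramana [26] found an explicit strong dual that needs no constraint qualification. Ramana, Tunçel, and Wolkowicz [27] proved that it has the same multipliers as the dual obtained by facial reduction [6]. They took this agreement as evidence that strong duals are essentially unique. Later exact duals for finite conic programs appear in [12, 19, 24].

#### 1.2.2. Infinite programs

The paper [27, section 1.2.2] identifies the search for duals without a gap as a major question for infinite programs [8] and continuous programs [18]. The positive answers rely on closedness or interior point conditions [2], on having finitely many variables [4], on special structure [9, 29], or on compactness [11, 17, 25].

The usual counterexamples show that a particular dual fails. They leave open the possibility that a better dual exists, as it does for finite SDP.

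#### 1.2.3. Transfinite closures and undecidability

Transfinite iteration of sequential closures goes back to Banach [3]. It was studied for quadratic modules in [7], using the operation $\ddagger$ of [16]. Ostrovskii [23] showed that convex sets in the dual of a nonreflexive space can need arbitrarily long countable iterations. Boundedness arguments for such ranks are used in harmonic analysis [15].

The closest earlier result known to us is due to Kaufman [13]. It says that a nonreflexive Banach space can be renormed so that its norm-attaining functionals form a non-Borel set.

For finitely described problems, undecidability is known for periodic constraint systems [20] and for operator positivity [21]. Harel [10] proved $\Sigma^1_1$-completeness for tilings with a recurrence condition. Our lattice programs are convex and have only local constraints.

### 1.3. Outline

We address both the uniqueness question and the existence question for all duals that are Borel in the sense of section 3.3.

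- Every such dual is dominated by an iterated asymptotic dual $(\mathrm D_\alpha)$, with one countable ordinal $\alpha$ serving all feasible programs (Theorem 4.1).
- Every such dual is infeasible for some strictly feasible LP of value zero (Theorem 4.2).
- Three classes of programs with finite rational data and unbounded variables can encode every computable LP (Theorem 5.1). Each class contains a single program on which every effectively defined dual has a gap (Theorem 5.2).

The last item is the main result.

Section 2 contains the geometry that we need. Section 3 defines the duals; Theorem 3.1 there is classical in substance. Section 4 compares the duals, and section 5 treats finite data. Section 6 treats continuous programs and Banach spaces, where our result is a counterpart of Kaufman's for optimal values.

## 2. Geometry of cones in countable dimension

A *tree* is a set $T$ of finite sequences of natural numbers that is closed under taking initial segments. We write $|\sigma|$ for the length of $\sigma$, and $\sigma k$ for $\sigma$ followed by $k$. A tree is *well-founded* if it has no infinite branch. In that case we put

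$$
h(\sigma)=0\quad(\sigma\notin T),\qquad h(\sigma)=\sup_k\,(h(\sigma k)+1)\quad(\sigma\in T).
$$

The countable ordinal $h(\emptyset)$ is the *height* of $T$.

A *standard Borel space* is a Borel subset of a complete separable metric space. A subset of such a space is *analytic* if it is the image of a standard Borel space under a Borel map. Analytic sets are closed under countable unions and intersections. We use three facts from [14, sections 14, 27, 31].

- **(A1)** The set of well-founded trees is not analytic. Neither is the set of well-orderings of $\mathbb N$.
- **(A2)** In an analytic set of well-founded trees, the heights are bounded by a countable ordinal.
- **(A3)** An analytic set with analytic complement is Borel.

Let $E$ be the space of affine functions of finitely many $x_j$, with basis $e_0=1$ and $e_j=x_j$ for $j\ge1$. All cones are convex and contain $0$. For a cone $C\subset E$, define

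$$
C^\ddagger=\{f\in E:\ \text{for some } g\in E,\ \ kf+g\in C\ \text{ for all integers } k\ge1\}.
$$

**Lemma 2.1.** *The set $C^\ddagger$ is a cone. It contains the closure of $C\cap E'$ for every finite-dimensional subspace $E'\subset E$.*

*Proof.* The first claim follows by adding and scaling the witnesses $g$. For the second, let $f$ lie in the closure of $C\cap E'$, and choose $g$ in the relative interior of $C\cap E'$. Then $kf+g$ lies in that relative interior for every $k$. □

We therefore have an increasing family of cones

$$
C_0=C,\qquad C_\alpha=\Big(\bigcup_{\beta<\alpha}C_\beta\Big)^\ddagger\quad(\alpha>0).\tag{2.1}
$$

The next lemma is a theorem of the alternative. Its tree records attempts to build, one coordinate at a time, a neighborhood of $f$ that misses $C$. For $\sigma=(\sigma_0,\dots,\sigma_{m-1})$, let

$$
B_\sigma=\Big\{\sum_{j<m}\theta_je_j:\ |\theta_j|\le\frac1{\sigma_j+1}\Big\},\qquad B_\emptyset=\{0\}.
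$$

**Lemma 2.2.** *Let $C$ be the union of cones $C^{(0)}\subset C^{(1)}\subset\cdots$, and let $f\in E$. Define the tree*

$$
T_f=\{\sigma:\ (f+B_\sigma)\cap C^{(|\sigma|)}=\emptyset\}.
$$

1. *If $T_f$ is well-founded of height $\alpha$, then $f\in C_\alpha$.*
2. *Otherwise, some linear functional $L$ on $E$ satisfies $L\ge0$ on $C$ and $L(f)<0$.*

*Proof.* Both $B_\sigma$ and $C^{(|\sigma|)}$ grow when $\sigma$ is extended, so $T_f$ is a tree.

For part 1, we show by induction on $h(\sigma)$ that $f+B_\sigma$ meets $C_{h(\sigma)}$. This is clear if $\sigma\notin T_f$. If $\sigma\in T_f$, choose

$$
f_k\in(f+B_{\sigma k})\cap C_{h(\sigma k)}\qquad(k\in\mathbb N).
$$

These points lie in the finite-dimensional compact set $f+B_{\sigma0}$, and every cluster point lies in $f+B_\sigma$. Since $h(\sigma k)<h(\sigma)$, Lemma 2.1 puts such a cluster point in $C_{h(\sigma)}$. Taking $\sigma=\emptyset$ proves part 1.

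For part 2, let $B$ be the union of the boxes $B_\sigma$ along an infinite branch. Then $B$ is convex and absorbing, and $f+B$ misses $C$. The algebraic Hahn–Banach theorem gives $L\ne0$ with $L(f+u)\le L(v)$ for all $u\in B$ and $v\in C$. As $C$ is a cone, $L\ge0$ on $C$ and $L\le0$ on $f+B$. Some $u\in B$ has $L(u)>0$, so $L(f)<0$. □

The last lemma of this section concerns moment matrices. A *moment array* is an array $y(n)=\int t^n\,d\mu(t)$, $n\in\mathbb N^d$, where $\mu$ is a positive measure on $\mathbb R^d$ with finite moments of all orders. Part 1 is the multivariate form of a theorem of Boas [5]. Part 2 allows one moment matrix to hold infinitely many independent slack variables.

**Lemma 2.3.**

1. *Every real array on $\mathbb N^d$ is a difference of two moment arrays.*
2. *For every sequence $v_l\ge1$, there is a moment array $w$ on $\mathbb N^2$ with $w(2l,2l^2)=v_l$ for all $l\in\mathbb N$.*

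*Proof.* For part 1, choose finitely supported signed measures $\nu_0,\nu_1,\dots$ successively. We require that the moments of $\nu_N$ of degree less than $N$ vanish, and that $\nu_0+\dots+\nu_N$ have the prescribed moments of degree $N$. This is possible because point evaluations span the dual of the polynomials of degree at most $N$.

Dilating $\nu_N$ by a factor $R$ and multiplying it by $R^{-N}$ preserves both requirements. For $N\ge1$ we can therefore also arrange that $\int(1+\|t\|)^{N-1}d|\nu_N|\le2^{-N}$. The measures $\sum\nu_N^+$ and $\sum\nu_N^-$ then have finite moments, and their difference represents the array.

For part 2, choose $\varepsilon_i>0$ with $\sum_i\varepsilon_iv_i\le\frac12$. Consider the map

$$
(a_l)_l\longmapsto\Big(v_l-\sum_{i\ne l}a_i\varepsilon_i^{(l-i)^2}\Big)_l .
$$

It sends $\prod_l[v_l-\frac12,v_l]$ into itself. It is a contraction for the supremum metric, since $\sum\varepsilon_i\le\frac12$. Let $a$ be its fixed point.

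Place mass $a_i\varepsilon_i^{i^2}$ at the point $(\varepsilon_i^{-i},\varepsilon_i^{1/2})$ for each $i$. The resulting measure has moments

$$
w(m,n)=\sum_ia_i\,\varepsilon_i^{\,i^2-im+n/2}.
$$

For $i>m$, the $i$th term is at most $\varepsilon_iv_i$, so all moments are finite. Finally, $w(2l,2l^2)=\sum_ia_i\varepsilon_i^{(l-i)^2}=v_l$. □

## 3. Duality schemes

### 3.1. Lagrangian duality

We identify $c$ with the function $c^tx\in E$. The first $m$ constraints of (P) generate the cone

$$
Q^{(m)}=\Big\{\lambda+\sum_{i<m}\operatorname{trace}U_i(b_i-A_ix):\ \lambda\ge0,\ U_i\succeq0\Big\}.
$$

Let $Q=\bigcup_mQ^{(m)}$. The Lagrangian dual with finitely supported multipliers is $\inf\{r: r-c\in Q\}$.

For example, maximize $x$ over $(x,M)$ subject to $kx\le M$ for all $k\ge1$. The optimal value is $0$, but the Lagrangian dual is infeasible. However, $-x\in Q^\ddagger$, with witness $g=M$.

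### 3.2. Iterated asymptotic duals

Apply (2.1) to $Q$, and define

$$
(\mathrm D_\alpha)\qquad d_\alpha=\inf\{r:\ r-c\in Q_\alpha\}.
$$

Thus $(\mathrm D_0)$ is the Lagrangian dual, and $(\mathrm D_1)$ is an asymptotic dual in the spirit of Duffin [8]. For a feasible finite SDP, $Q_1=\overline Q$ consists of all valid affine inequalities. Ramana's dual is a finite semidefinite description of this cone.

From now on, $T_f$ denotes the tree of Lemma 2.2 for the cones $Q^{(m)}$.

**Theorem 3.1.**

1. *Every $f\in Q_\alpha$ is nonnegative on the feasible set of* (P).
2. *Suppose that* (P) *is feasible and $f\in E$ is nonnegative on its feasible set. Then $T_f$ is well-founded, and $f\in Q_\alpha$, where $\alpha$ is the height of $T_f$.*

*In particular, if $p^*$ is finite, then $(\mathrm D_\alpha)$ is strong for some countable $\alpha$ depending on* (P).

*Proof.* Part 1 follows by induction on $\alpha$: if $kf(x)+g(x)\ge0$ for all $k$, then $f(x)\ge0$.

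For part 2, suppose that $T_f$ has an infinite branch, and take $L$ from Lemma 2.2. Put $\tau=L(1)$ and $z_j=L(x_j)$. Since $L\ge0$ on $Q$, we have $\tau\ge0$ and $A_iz\preceq\tau b_i$ for all $i$.

Let $\bar x$ be feasible and let $s\ge0$. Then $x=(\bar x+sz)/(1+s\tau)$ is feasible, and

$$
f(x)=\frac{f(\bar x)+sL(f)}{1+s\tau}.
$$

This is negative for large $s$, a contradiction. Hence $T_f$ is well-founded, and Lemma 2.2 applies. □

### 3.3. General duals

The objective and each constraint of (P) are points of a countable disjoint union of Euclidean spaces. The programs (P) therefore form a standard Borel space.

**Definition 3.1.** Let $\mathcal P$ be a class of maximization problems parametrized by a standard Borel space. A *Borel dual* for $\mathcal P$ consists of a standard Borel space $Y$ and a Borel function

$$
\Phi:\mathcal P\times Y\to\mathbb R\cup\{+\infty\}
$$

such that $\Phi(P,y)\ge p^*(P)$ for all $P$ and $y$. Its value is $d_\Phi(P)=\inf_y\Phi(P,y)$.

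Here $y$ is the dual variable, and $\Phi$ is the dual objective, set to $+\infty$ at infeasible points. No convexity or bound on size is required. The variable $y$ may consist of countably many matrices, integers, integrable functions, or finite measures on Euclidean spaces. The definition thus includes extended duals with countably many levels. With $Y$ a single point, it also includes upper bounds obtained as iterated limits of finite relaxations.

For countable $\alpha$, the program $(\mathrm D_\alpha)$ is a Borel dual. Indeed, induction on $\alpha$ shows that $f\in Q_\alpha$ if and only if there is a family $(f_\sigma,g_\sigma,\beta_\sigma)$, indexed by all finite sequences, with $f_\sigma,g_\sigma\in E$, $\beta_\sigma\le\alpha$, $f_\emptyset=f$, and

$$
\begin{aligned}
\beta_\sigma=0&\ \Longrightarrow\ f_\sigma\in Q,\\
\beta_\sigma>0&\ \Longrightarrow\ \beta_{\sigma k}<\beta_\sigma\ \text{ and }\ f_{\sigma k}=(k+1)f_\sigma+g_\sigma\quad(k\in\mathbb N).
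\end{aligned}\tag{3.1}
$$

These conditions are Borel. To see this, fix the block orders and supports. Then $f\in Q^{(m)}$ is a semialgebraic condition on $f$ and the first $m$ constraints, by the Tarski–Seidenberg theorem.

The same theorem gives a fact that we use twice.

- **(A4)** The map $(P,f)\mapsto T_f$ is Borel. If $f$ is rational and the data of $P$ form a computable rational sequence, then $T_f$ is computable.

## 4. Relationship between duals

### 4.1. Every Borel dual is dominated

**Theorem 4.1.** *For every Borel dual $\Phi$ of the programs* (P)*, there is a countable ordinal $\alpha$ with the following property. If $P$ is feasible and $r=\Phi(P,y)$ is finite, then $r$ is feasible for $(\mathrm D_\alpha)$. In particular, $d_\alpha(P)\le d_\Phi(P)$ for every feasible $P$.*

*Proof.* The triples $(P,x,y)$ with $x$ feasible for $P$ and $\Phi(P,y)<\infty$ form a Borel set. Send such a triple to the tree $T_f$, where $f=\Phi(P,y)-c$. By (A4), the image is analytic. By weak duality and Theorem 3.1, it consists of well-founded trees. By (A2), their heights have a countable bound $\alpha$. Theorem 3.1 now gives $f\in Q_\alpha$ for all these triples. □

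**Corollary 4.1.** *Let $\mathcal C$ be a Borel set of programs* (P) *with finite optimal values. The following are equivalent.*

1. *Some Borel dual has zero gap on $\mathcal C$.*
2. *The function $p^*$ is Borel on $\mathcal C$.*
3. *For some countable $\alpha$, the dual $(\mathrm D_\alpha)$ is strong throughout $\mathcal C$.*

*Proof.* The sets $\{p^*>r\}$ are analytic, being projections of Borel sets of pairs $(P,x)$. Hence the sets $\{p^*\ge r\}$ are analytic. Under condition 1, the sets $\{P\in\mathcal C:p^*<r\}$ are analytic too, and (A3) gives condition 2.

Under condition 2, apply Theorem 4.1 to the function equal to $p^*$ on $\mathcal C$ and to $+\infty$ elsewhere. This gives condition 3, which implies condition 1 by (3.1). □

### 4.2. Every Borel dual has a gap

For a tree $T$, consider the following homogeneous system in variables $x_\sigma$ and $M_\sigma$, indexed by all finite sequences:

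$$
x_\sigma\ge0,\qquad x_\sigma\le0\ \ (\sigma\notin T),\qquad k\Big(x_\sigma-\sum_{j<k}x_{\sigma j}\Big)\le M_\sigma\ \ (k\ge1).\tag{4.1}
$$

**Lemma 4.1.** *In every solution of* (4.1)*, $x_\sigma\le\sum_jx_{\sigma j}$, and $x_\sigma>0$ only if $\sigma$ lies on an infinite branch of $T$. Conversely, the indicator $x$ of any infinite branch extends to a solution.*

*Proof.* Divide the last inequality in (4.1) by $k$ and let $k\to\infty$. This gives the first claim. A node with positive value therefore lies in $T$ and has a child with positive value, which proves the second.

For the converse, let $M_\sigma=j$ if $\sigma j$ lies on the branch, and let $M_\sigma=0$ off the branch. At a node of the branch, the left side of the last inequality is $k$ for $k\le j$ and $0$ for $k>j$. Off the branch it is $0$. □

**Lemma 4.2.** *Let $\theta\mapsto P_\theta$ be a Borel map defined on the trees, or on the linear orders of $\mathbb N$. Suppose that $p^*(P_\theta)=0$ for well-founded $\theta$, and that $p^*(P_\theta)=\gamma\in(0,\infty]$ otherwise. Then for every Borel dual $\Phi$ there is $\theta$ with $p^*(P_\theta)=0$ and $d_\Phi(P_\theta)\ge\gamma$.*

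*Proof.* The set $\{\theta:\Phi(P_\theta,y)<\gamma\text{ for some }y\}$ is analytic. By weak duality, all its members are well-founded. By (A1), it omits some well-founded $\theta$. □

**Theorem 4.2.** *For every Borel dual $\Phi$ of the linear programs* (P)*, there is an LP with $p^*=0$ and $d_\Phi=+\infty$. It can be chosen with integer data and with every right-hand side equal to $1$.*

*Proof.* Maximize $x_\emptyset$ subject to (4.1). Replace each inequality $g\le0$ by the equivalent family $mg\le1$, $m\ge1$. By Lemma 4.1, the value is $0$ if $T$ is well-founded and $+\infty$ otherwise. Apply Lemma 4.2. □

In particular, no countable level $(\mathrm D_\alpha)$ suffices for all programs. The origin satisfies every constraint in Theorem 4.2 strictly. Reducing the blocks to their minimal faces therefore changes nothing.

## 5. Programs with finite data

The examples above use arbitrary trees as data. We now show that the obstruction survives, in effective form, when a program is given by finitely many rational numbers.

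### 5.1. Three classes

**Lattice programs.** The unknowns are finitely many arrays $y_j:\mathbb N^d\to\mathbb R$, and the objective is one entry of one array. There are finitely many constraint patterns. Each has the form

$$
\sum_\nu a_\nu\,y_{j_\nu}(n+v_\nu)\le b\qquad\text{for all }n\in\mathbb N^d\text{ with }n_i=0\ (i\in J).\tag{5.1}
$$

The sum is finite, $a_\nu,b\in\mathbb Q$, $v_\nu\in\mathbb N^d$, and $J\subset\{1,\dots,d\}$. Equations are written as pairs of inequalities.

**Moment programs.** The unknowns are linear functionals $L_1,\dots,L_s$ on $\mathbb R[t_1,\dots,t_d]$, each nonnegative on squares. The objective is $\sum_jL_j(c_j)$, and there is one normalization $\sum_jL_j(q_j)=1$. There are also finitely many constraints of the form

$$
\sum_jL_j(p_jg)=0\qquad\text{for all polynomials }g\text{ in the variables }t_i,\ i\notin J.\tag{5.2}
$$

The polynomials $c_j,q_j,p_j$ are rational. This is the untruncated relaxation of a generalized moment problem [17] on $\mathbb R^d$ with constraints on the moments of weighted marginals.

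**Operator programs.** We are given rational polynomials $c,r_1,\dots,r_m$ in noncommuting variables $X_1,\dots,X_s$ and their adjoints. We maximize $\langle c(X)\xi,\xi\rangle$ subject to $r_l(X)=0$ for all $l$. Here $\xi$ is a unit vector in a real inner product space $\mathcal D$, and the $X_j$ are operators on $\mathcal D$ with adjoints on $\mathcal D$. The space is arbitrary, and the operators may be unbounded.

By the Gelfand–Naimark–Segal construction, it is equivalent to maximize $L(c)$ over linear functionals satisfying

$$
L(1)=1,\qquad L(p^*)=L(p),\qquad L(p^*p)\ge0,\qquad L(p\,r_l\,q)=0
$$

for all polynomials $p,q$. This is the untruncated relaxation of [25].

Call a program (P) *computable* if its data form a computable rational sequence. All three classes consist of computable programs.

### 5.2. An embedding theorem

**Theorem 5.1.** *There is an algorithm that converts a computable LP into each of the following, preserving the set of objective values of feasible points:*

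1. *a lattice program with $d=2$;*
2. *a moment program with $d=4$;*
3. *an operator program.*

*In part 2, the set of values is unchanged if the functionals are required to come from positive measures with finite moments.*

*Proof.* **Step 1: normal form.** Write the LP as $\sup\{c(x):f_i(x)\ge0,\ i\in\mathbb N\}$. Enumerate the rational elements of $E$ computably and without repetition as $\varphi_0=c,\ \varphi_1=1,\ \varphi_2,\dots$.

An additive map on a rational vector space is $\mathbb Q$-linear. Hence a sequence $z$ has the form $z(l)=\varphi_l(x)$ exactly when $z(1)=1$ and $z(k)+z(l)=z(m)$ whenever $\varphi_k+\varphi_l=\varphi_m$.

Let $(F_1(i),F_2(i),F_3(i))$ list these triples computably, and let $F_4(i)$ be the index of $f_i$. The LP becomes the maximization of $z(0)$ subject to

$$
z(1)=1,\qquad z(F_1(i))+z(F_2(i))=z(F_3(i)),\qquad z(F_4(i))\ge0\qquad(i\in\mathbb N).\tag{5.3}
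$$

**Step 2: copying values along computations.** A deterministic counter machine has finitely many states and a vector $n\in\mathbb N^d$ of counters. Give each state $q$ an array $y_q$, and let $\delta_j$ be the $j$th unit vector.

If state $q$ increments counter $j$ and moves to $q'$, impose

$$
y_q(n)=y_{q'}(n+\delta_j)\quad\text{for all }n.\tag{5.4}
$$

If state $q$ moves to $q'$ when counter $j$ is zero, and otherwise decrements it and moves to $q''$, impose

$$
y_q(n)=y_{q'}(n)\ \text{ for }n_j=0,\qquad y_q(n+\delta_j)=y_{q''}(n)\ \text{ for all }n.\tag{5.5}
$$

These equations have the form (5.1). They say exactly that the value is constant along every run. They put no restriction on the array of the halting state. Indeed, given that array, assign to each configuration the value at the end of its run, or $0$ if the run is infinite.

We use two facts from [22, Chapters 11 and 14]. Every computable function is computed by a machine with some number $r$ of counters. Such a machine is simulated by a two-counter machine that stores its contents as $\prod_{j\le r}\pi_j^{n_j}$, where $\pi_1=2,\pi_2,\dots$ are the primes. The simulation only multiplies by, divides by, and tests divisibility by $\pi_1,\dots,\pi_r$. It therefore leaves unchanged any factor coprime to them. Both constructions are effective.

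**Step 3: lattice programs.** Choose one $r$ for $F_1,\dots,F_4$. For each $a\le4$, build a two-counter machine that replaces the input $0$ by $1$, divides out $\pi_2,\dots,\pi_r$, and then simulates the computation of $F_a$.

From $(n,0)$ this machine halts at $(2^{F_a(i)}m,0)$. Here $i$ is the exponent of $2$ in $\max(n,1)$, and $m$ is the largest divisor of $\max(n,1)$ coprime to $\pi_1\cdots\pi_r$.

Impose (5.4) and (5.5) for the four machines, using a common halting array $y$. Let $u_a$ be the array of the initial state of the $a$th machine. Add the constraints

$$
y(2,0)=1,\qquad u_1(n,0)+u_2(n,0)=u_3(n,0),\qquad u_4(n,0)\ge0\qquad(n\in\mathbb N),
$$

and maximize $y(1,0)$.

Given a feasible point, the constraints with $n=2^i$ show that $z(l)=y(2^l,0)$ satisfies (5.3). Conversely, given $z$, put $y(2^l,0)=z(l)$ and $y=0$ elsewhere, and extend by Step 2. The added constraints hold by (5.3) when $m=1$. When $m>1$, all four values $u_a(n,0)$ vanish. This proves part 1.

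**Step 4: moment programs.** For every computable $G:\mathbb N\to\mathbb N^2$, some four-counter machine takes $(i,0,0,0)$ to $(G_1(i),G_2(i),0,0)$. It loads $2^i$ into the third counter, computes $2^{G_1(i)}3^{G_2(i)}$ using the last two counters, unloads the exponents, and clears the third counter.

Let $F_5(l)$, $l\in\mathbb N$, list the indices of all functions $1+kf_i$ with $i\in\mathbb N$ and $k\ge1$. Use machines for $(F_a,0)$, $a=1,2,3,5$, with a common halting array $y$. Use one more machine, for $l\mapsto(2l,2l^2)$, with a separate halting array $w$. Put $z(l)=y(l,0,0,0)$.

Equations among the initial arrays along the first axis now express the additivity equations in (5.3), together with

$$
z(F_5(l))=w(2l,2l^2,0,0)\qquad(l\in\mathbb N).\tag{5.6}
$$

Add $z(1)=1$, and maximize $z(0)$.

Write $w(n)=L(t^n)$, and write every other array as $L^+(t^n)-L^-(t^n)$ with its own pair of functionals. Require all these functionals to be nonnegative on squares. Each homogeneous equation of the form (5.1) becomes a constraint (5.2), and $z(1)=1$ is the normalization.

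At a feasible point, the right side of (5.6) is the value of $L$ on a square. Thus the point $x$ encoded by $z$ satisfies $1+kf_i(x)\ge0$ for all $k$, and hence $f_i(x)\ge0$.

Conversely, let $x$ be feasible for the LP. Then every left side in (5.6) is at least $1$. Part 2 of Lemma 2.3 gives $w$, from a measure on $\mathbb R^2\times\{0\}$. Step 2 gives the other arrays, and part 1 of Lemma 2.3 represents them by measures. This proves part 2 and the last assertion.

**Step 5: operator programs.** Start from the lattice program of Step 3. Take variables $S_1,S_2,V$, a variable $Y_j$ for each array, and a variable $Z$ for each pattern (5.1). Impose

$$
S_i^*S_i=V^*V=1,\qquad S_i^*V=0,\qquad S_1S_2=S_2S_1,\qquad S_1^*S_2=S_2S_1^*.
$$

Write $S^v=S_1^{v_1}S_2^{v_2}$ and $\Pi_J=\prod_{i\in J}(1-S_iS_i^*)$. For each pattern, impose

$$
\Pi_J^*\Big(b-\sum_\nu a_\nu(S^{v_\nu})^*Y_{j_\nu}S^{v_\nu}\Big)\Pi_J=Z^*Z.\tag{5.7}
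$$

Replace the objective $y_j(v)$ by $V^*(S^v)^*Y_jS^vV$.

Given feasible operators and a unit vector $\xi$, put $\xi_n=S^nV\xi$ and $y_j(n)=\langle Y_j\xi_n,\xi_n\rangle$. Each $\xi_n$ is a unit vector, and $S_i^*\xi_n=0$ when $n_i=0$. Evaluating (5.7) at $\xi_n$ therefore gives (5.1).

Conversely, given feasible arrays, let $\mathcal D$ have an orthonormal algebraic basis indexed by $(n,k)\in\mathbb N^2\times\mathbb N$. Let $S_i$ increment $n_i$, and let $Y_j$ be diagonal with entries $y_j(n)$. Let $V$ map the whole basis bijectively onto its part with $n=0$.

The left side of (5.7) is then diagonal and nonnegative, and we take its square root for $Z$. All these operators and their adjoints preserve $\mathcal D$. The objective values agree in both directions. □

### 5.3. Optimal values and duality gaps

A set $S\subset\mathbb N$ is $\Sigma^1_1$ if there is a computable sequence of trees $T_n$ such that $n\in S$ exactly when $T_n$ has an infinite branch. We use the following facts from [28, Chapter 16].

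The $\Sigma^1_1$ sets are those defined by the existence of a real sequence satisfying an *arithmetical* condition, that is, one whose quantifiers range over integers. They are closed under finite unions, finite intersections, and integer quantifiers. There are complete $\Sigma^1_1$ sets, and their complements are not $\Sigma^1_1$. A computable well-founded tree has height less than $\omega_1^{\rm CK}$, the least ordinal that is not the type of a computable well-ordering.

Call $d\in\mathbb R\cup\{+\infty\}$ an *effective bound* if $\{r\in\mathbb Q:d<r\}$ is $\Sigma^1_1$. Consider any minimization problem in countably many real variables whose constraints and objective are arithmetically defined. Its value, if not $-\infty$, is an effective bound. The problem need not be convex, and it may be designed for a single instance.

**Theorem 5.2.** *The following hold in each of three classes: lattice programs with $d=2$, moment programs with $d=4$, and operator programs.*

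1. *Feasibility is $\Sigma^1_1$-complete.*
2. *A real number $\gamma$ is an optimal value if and only if $\{r\in\mathbb Q:r<\gamma\}$ is $\Sigma^1_1$.*
3. *Some program has a finite value $p^*$ such that every effective bound $d\ge p^*$ satisfies $d>p^*$. For this program, $(\mathrm D_\alpha)$ is strong if and only if $\alpha\ge\omega_1^{\rm CK}$.*

*Proof.* For computable programs, feasibility and the relation $r<p^*$ both assert the existence of a point $x$ satisfying arithmetical conditions. Hence both are $\Sigma^1_1$. By Theorem 5.1, it suffices to construct the required examples as computable LPs.

For part 1, add $x_\emptyset=1$ to (4.1) for a computable tree $T$. By Lemma 4.1, the system is feasible exactly when $T$ has an infinite branch.

For part 2, we may assume that $\gamma>0$, since a variable fixed at $1$ can shift the objective by any integer. Enumerate the positive rationals as $q_j$. Choose a computable sequence of trees $T_j$ such that $T_j$ has an infinite branch exactly when $q_j<\gamma$. Attach $T_j$ below the $j$th child of a new root, obtaining a tree $T$.

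Maximize $x_\emptyset$ subject to (4.1) and

$$
\sum_{j<k}x_{(j)}/q_j\le1\qquad(k\ge1).
$$

By Lemma 4.1, $x_{(j)}>0$ implies $q_j<\gamma$. Therefore $x_\emptyset\le\sum_jx_{(j)}\le\gamma$. If $q_j<\gamma$, then $q_j$ times the solution for a branch through $(j)$ is feasible. Hence $p^*=\gamma$.

For part 3, let $S$ be a complete $\Sigma^1_1$ set. Write $m(F)=\sum_{n\in F}2^{-n}$, and put $\gamma=m(S)$. We have $r<\gamma$ exactly when $r<m(F)$ for some finite $F\subset S$. This condition is $\Sigma^1_1$, so part 2 gives a program with $p^*=\gamma$. On the other hand,

$$
n\notin S\iff\text{there is a finite }F\subset S\text{ with }n\notin F\text{ and }\gamma<m(F)+2^{-n}.
$$

If $\gamma$ were an effective bound, the complement of $S$ would be $\Sigma^1_1$. This proves the first claim of part 3.

Let $\alpha<\omega_1^{\rm CK}$. The labels $\beta_\sigma$ in (3.1) can be taken from a computable well-ordering. The existence of a family (3.1) is then a $\Sigma^1_1$ condition. Thus $d_\alpha$ is an effective bound, and $d_\alpha>p^*$.

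Finally, for each $k\ge1$, choose a rational $r_k\in[p^*,p^*+1/k]$. The tree $T_{r_k-c}$ is computable by (A4) and well-founded by Theorem 3.1. Hence $r_k-c\in Q_{\beta_k}$ for some $\beta_k<\omega_1^{\rm CK}$, and

$$
k(p^*-c)+1=k(r_k-c)+\big(1-k(r_k-p^*)\big)\in Q_{\beta_k}.
$$

By (2.1), $p^*-c\in Q_{\omega_1^{\rm CK}}$. □

The last paragraph applies to every computable program with finite value. Thus $\omega_1^{\rm CK}$ is the exact worst-case depth for computable programs, and finite data attain it.

Part 1 also limits any Positivstellensatz for unbounded operators. No certificates consisting of countably many reals, checked by arithmetical conditions, can characterize the finite systems of operator equations that have no solution. Such certificates would make infeasibility $\Sigma^1_1$.

## 6. Programs in function spaces

### 6.1. Bounded programs in Banach spaces

Let $X$ be a separable real Banach space. Consider the programs

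$$
\sup\{c(x):\ \|x\|\le1,\ \ a_i(x)\le b_i\ \ (i\in\mathbb N)\},\qquad c,a_i\in X^*,\ b_i\in\mathbb R.\tag{6.1}
$$

We give $X^*$ its weak\* Borel structure, which is standard. The Lagrangian dual minimizes $\sum\lambda_ib_i+\|c-\sum\lambda_ia_i\|$ over finitely supported $\lambda\ge0$. It is a Borel dual.

**Theorem 6.1.** *If $X$ is reflexive, the Lagrangian dual has zero gap for every feasible program* (6.1)*. If $X$ is not reflexive, then for every Borel dual $\Phi$ some program* (6.1) *has $p^*=0$ and $d_\Phi\ge1$.*

*Proof.* The first claim is the minimax theorem [30] on the weakly compact unit ball.

Let $X$ be nonreflexive, and choose $f\in X^*$ with $\|f\|>2$. The set $\{x:f(x)=1,\ \|x\|\le\frac12\}$ is weakly closed and has interior in its hyperplane, so it is not weakly compact. A bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6].

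Index such a sequence as $(v_\sigma)$ by the finite sequences. Let $Z$ be its closed span, and extend its coordinate functionals to $a_\sigma\in X^*$. By separability, $Z$ is defined by countably many linear equations.

For a tree $T$, maximize $a_\emptyset(x)$ over the unit ball of $Z$, subject to

$$
a_\emptyset\le1,\qquad a_\sigma\ge0,\qquad a_\sigma\le0\ \ (\sigma\notin T),\qquad \sum_{j<k}a_{\sigma j}\le\tfrac12a_\sigma,\qquad f=2a_\emptyset .
$$

At a feasible point, $f=\sum_\sigma a_\sigma$, and the terms with $|\sigma|=n$ sum to at most $2^{-n}a_\emptyset$. The last constraint therefore forces $\sum_ja_{\sigma j}=\frac12a_\sigma$ for every $\sigma$. Hence $a_\emptyset>0$ yields an infinite branch of $T$.

Conversely, the sum of $2^{-|\sigma|}v_\sigma$ along an infinite branch is feasible and has value $1$. Apply Lemma 4.2. □

The second case includes $\ell^1$, $L^1[0,1]$, $C[0,1]$, and the self-adjoint trace class operators on $\ell^2$.

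### 6.2. Continuous programs

For a nonnegative $b\in C[0,1]$, consider the scalar program

$$
\sup\Big\{\int_0^1u:\ \ b(t)u(t)\le\int_0^tu(s)\,ds\le1\ \text{ a.e.},\ \ u\ge0,\ \ u\in L^1[0,1]\Big\}.\tag{6.2}
$$

**Theorem 6.2.** *For every Borel dual $\Phi$ of the programs* (6.2)*, some $b$ has $p^*=0$ and $d_\Phi\ge1$.*

*Proof.* Given a linear order $\prec$ on $\mathbb N$, put

$$
l_n=\sum_{m\prec n}2^{-m-1},\qquad r_n=l_n+2^{-n-1},\qquad I_n=(l_n,r_n).
$$

These intervals are disjoint, are arranged in the order $\prec$, and cover almost all of $[0,1]$. Let $b(t)=\sqrt{(t-l_n)(r_n-t)}$ on $I_n$, and let $b=0$ elsewhere. This is a uniformly convergent sum of translates of fixed continuous bumps. Thus $b$ is continuous and depends continuously on $\prec$. Also $\int_{I_n}dt/b=\pi$.

Let $u$ be feasible, and put $U(t)=\int_0^tu$. Gronwall's inequality gives $U(r_n)\le e^\pi U(l_n)$, while

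$$
U(l_n)=\sum_{m\prec n}\int_{I_m}u .
$$

If $\prec$ is a well-ordering, transfinite induction gives $u=0$ on every $I_n$. Hence $p^*=0$.

Otherwise, choose $n_0\succ n_1\succ\cdots$, and define

$$
u(t)=\frac{e^{-\pi(k+1)}}{b(t)}\exp\Big(\int_{l_{n_k}}^t\frac{ds}{b(s)}\Big)\qquad(t\in I_{n_k}),
$$

with $u=0$ elsewhere. The integral of $u$ over $I_{n_k}$ is $e^{-\pi k}-e^{-\pi(k+1)}$. Therefore $U(l_{n_k})=e^{-\pi(k+1)}$, and $bu=U$ on $I_{n_k}$. So $u$ is feasible with $U(1)=1$, and $p^*=1$. Apply Lemma 4.2. □

## 7. Conclusion

For finite SDP, one closure of the Lagrangian cone gives strong duality, and Ramana's construction describes that closure. For infinite programs, the closure must be iterated. Every Borel dual is dominated by a countable stage of this iteration, and no countable stage serves all programs. For computable programs the stage $\omega_1^{\rm CK}$ suffices, and it is already necessary for constant-coefficient inequalities on a quadrant.

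The hypotheses matter. Definition 3.1 does not cover multiplier spaces without a standard Borel structure, such as the full dual of $L^\infty$. Section 5 uses unbounded arrays, supports, and operators, and Theorem 6.2 uses integrable controls. Nothing here settles the complexity of finite semidefinite feasibility, which was also raised in [27].

Our moment programs use test polynomials in proper subsets of the variables. We do not know whether transfinite depth also occurs for the ordinary moment relaxation of a finitely generated commutative quadratic module; compare [7].
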